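\documentclass{article}
\usepackage[top=2.5cm,bottom=2.5cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\title{Factor Averaging Matches Full Fine-Tuning:\\
Global Convergence of Federated LoRA on Convex Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Low-Rank Adaptation (LoRA) makes federated fine-tuning affordable by training two thin factors in place of a weight matrix. Convergence analyses of its aggregation rules typically bound the gradient with respect to these factors. That gradient vanishes at the zero adapter, so such bounds do not show that anything is learned. We prove a global guarantee. For arbitrary smooth convex losses and arbitrarily heterogeneous clients, federated LoRA with factor averaging, started from $B=0$ and a small Gaussian $A$, comes within $\varepsilon$ of the loss of every full-rank update of nuclear norm at most $R$. The rank and the number of rounds that suffice are polynomial in $R/\varepsilon$ and in the logarithm of the dimension. No noise injection, regularizer, restart or bound on the adapters is used. We need only that the learning rates of the two factors drift apart, by a total factor that tends to one. The result covers deterministic gradient descent on a single machine, where it also appears to be new. For strongly convex losses with a low-rank minimizer it yields exact convergence at a fixed rank, for every condition number. In contrast, averaging products and broadcasting an SVD can stall forever, even with no truncation error.
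\end{abstract}

\section{Introduction}
Federated Learning (FL) fits one model to data held by many clients \cite{mcmahan}. For large models it is usually combined with LoRA \cite{hu}, which freezes the pretrained weight $W_{\rm pre}\in\R^{d\times n}$ and trains an update $W=BA$ with $B\in\R^{d\times r}$ and $A\in\R^{r\times n}$. Let $\ell(W;\xi)$ be the loss of $W_{\rm pre}+W$ on a minibatch $\xi$, and let client $i$ draw its minibatches from $\mathcal D_i$. The task is
\begin{equation}
\min_{B,A} f(BA),\qquad f(W)=\frac1m\sum_{i=1}^m\mathbb E_{\xi\sim\mathcal D_i}\,\ell(W;\xi).
\end{equation}
After local training the server has to merge $m$ pairs $(B_i,A_i)$ into one. Chen et al.\ \cite{chen} call such a rule an Aggregation-Broadcast Operator (ABO) and single out two families.

\paragraph{Sum-Product (SP) Aggregation.} The server averages the products $B_iA_i$ and refactors the result by a truncated SVD, as in FlexLoRA \cite{bai}. This is often regarded as the ideal rule.

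\paragraph{Product-Sum (PS) Aggregation.} The server averages the $B_i$ and the $A_i$ separately, as in FedIT \cite{fedit}. The product of the averages differs from the average of the products, which is often regarded as a defect \cite{sun}.

\paragraph{Motivation}
Chen et al.\ ask whether SP deserves its reputation, whether PS makes the global model converge, and which property of a general ABO ensures convergence. They measure progress by the gradient of $f(BA)$ in $(B,A)$. This gradient is zero at $B=0$, $A=0$ for every loss, and it is already tiny at a small initialization. What one wants to know is whether the trained adapter is as good as full fine-tuning.

That question is difficult even for one client and a convex loss. The factorized objective has saddle points, and gradient descent can need exponential time to pass a sequence of saddles \cite{du17}. The standard results on almost sure avoidance of saddles \cite{lee} do not apply, since LoRA starts in the null set $\{B=0\}$. When $r\ll n$, the initial rows of $A$ are nearly orthogonal to every useful direction, so the analysis cannot stay near the initialization either.

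\paragraph{Contribution}
\begin{itemize}
\item We give a condition on an ABO under which the \emph{full} gradient $\nabla f(BA)$ becomes small in spectral norm and the final adapter competes with all updates of bounded nuclear norm (Theorem~\ref{thm:main}). The required rank and number of rounds depend on the dimension only through a logarithm.
\item PS satisfies this condition when the two learning rates follow a nearly constant schedule (Theorem~\ref{thm:ps}). It therefore matches full fine-tuning in polynomial time on smooth convex losses, with local steps, with or without minibatch noise, and under any heterogeneity (Corollary~\ref{cor:main}). With a strongly convex loss and a low-rank minimizer, gradient descent converges exactly at a fixed rank (Corollary~\ref{cor:exact}).
\item SP can remain at a constant excess loss forever while reproducing the averaged product exactly (Theorem~\ref{thm:sp}). Accuracy of the aggregated product is thus not what decides global convergence.
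\end{itemize}

\paragraph{Paper organization} Section~\ref{sec:related} places the results among earlier work. Section~\ref{sec:abo} describes the algorithm, and Section~\ref{sec:analysis} states the theorems and explains the argument. All proofs are in the Appendix.

\section{Related Work}\label{sec:related}
\paragraph{LoRA-based Federated Learning}
The analyses in \cite{chen,guo,fedrot,fedpa} give stationarity bounds under boundedness assumptions on gradients and adapters. Bounds on the full gradient are known for different algorithms built on random projections \cite{rac,spra}. We study a single adapter that is initialized once and trained by ordinary local steps.

\paragraph{LoRA}
Mu and Klabjan \cite{mu} removed the bound on the adapters for centralized gradient descent, and Wang, Liu and Lui \cite{wang} obtained polynomial rates. Both allow nonconvex losses and both measure the factor gradient. Landscape results describe the second-order stationary points of factorized problems and give conditions under which they are globally optimal \cite{zhang22,jang,kim,bzhang}. They need much less rank than we do. To turn them into running times, however, one uses second-order steps or injected noise \cite{jin}. Unequal learning rates for the two factors were proposed in LoRA+ \cite{hayou}, for a different reason.

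\paragraph{Factorized Gradient Descent}
The closest results follow unperturbed gradient methods from a random start. They treat matrix factorization \cite{ye,xu}, matrix sensing with a small restricted isometry constant \cite{stoger,ssx}, and linear networks whose width is at least a dimension of the matrix \cite{min}. For general convex losses there are qualitative limit theorems, for infinite width \cite{chizat} and, under further hypotheses, for vanishing initialization \cite{li}. We know of no earlier polynomial-time global guarantee for general smooth convex losses at rank $r\ll\min(d,n)$ without injected noise.

Our proof borrows four ideas. Gradient flow conserves $AA^\top-B^\top B$ \cite{duhulee}, and this imbalance helps convergence \cite{min}. Matrices that increase an indefinite quadratic form are a classical tool in dynamics \cite{wojt}. Trajectories of a dissipative system can be covered by tracking a few modes \cite{temam}. Finally, adaptivity can be controlled by a union bound over short descriptions \cite{dwork}.

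\section{Aggregation-Broadcast Operator}\label{sec:abo}
\paragraph{Notation}
We write $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_*$ for the Frobenius, spectral and nuclear norms. For a differentiable loss $\varphi$, put
\[
U=\begin{pmatrix}B\\A^\top\end{pmatrix},\qquad
J=\begin{pmatrix}-I_d&0\\0&I_n\end{pmatrix},\qquad
H_\varphi(U)=\begin{pmatrix}0&\nabla\varphi(BA)\\ \nabla\varphi(BA)^\top&0\end{pmatrix}.
\]
The gradient of $U\mapsto\varphi(BA)$ is $H_\varphi(U)U$. Note that $H_\varphi J=-JH_\varphi$.

\begin{definition}[\textbf{Aggregation-Broadcast Operator} \cite{chen}]
An ABO is a pair of measurable maps $(\mathcal P,\mathcal Q)$ of the local factors $(B_i,A_i)_{i\le m}$. At the end of a round, every client replaces its factors by $(\mathcal P,\mathcal Q)$.
\end{definition}

\paragraph{SP-Type Aggregation-Broadcast.}
Let $\tilde U\Sigma\tilde V^\top$ be a rank-$r$ truncated SVD of $\frac1m\sum_iB_iA_i$. The operator of \cite{chen} broadcasts $(\tilde U\Sigma,\tilde V^\top)$. The balanced variant broadcasts $(\tilde U\Sigma^{1/2},\Sigma^{1/2}\tilde V^\top)$.

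\paragraph{PS-Type Aggregation-Broadcast.}
For learning rate $\eta$, $E$ local steps per round and $\gamma\ge0$, \emph{PS with tilt $\gamma$} is
\begin{equation}\label{eq:tilt}
\mathcal P=e^{-\gamma\eta E}\,\frac1m\sum_{i=1}^mB_i,\qquad
\mathcal Q=e^{\gamma\eta E}\,\frac1m\sum_{i=1}^mA_i .
\end{equation}
The tilt leaves the broadcast product unchanged, and it is only a way of writing a learning-rate schedule. If we divide out the accumulated scalars, Algorithm~\ref{alg} produces exactly the same products $BA$ as \emph{untilted} PS in which round $k=0,1,\dots$ uses
\begin{equation}\label{eq:schedule}
\eta_B=\eta\,e^{2\gamma\eta Ek},\qquad \eta_A=\eta\,e^{-2\gamma\eta Ek}.
\end{equation}

\begin{algorithm}[H]
\caption{Federated LoRA with tilted PS}\label{alg}
\begin{algorithmic}[1]
\State Set $B=0$ and $A=A_0$, where $A_0$ has independent $\mathcal N(0,\alpha^2)$ entries
\For{each round}
  \For{each client $i$ in parallel}
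    \State $(B_i,A_i)\gets(B,A)$
    \For{$E$ steps}
      \State Draw a fresh independent $\xi\sim\mathcal D_i$ and let $G=\nabla\ell(B_iA_i;\xi)$
      \State $(B_i,A_i)\gets(B_i-\eta\,GA_i^\top,\;A_i-\eta\,B_i^\top G)$
    \EndFor
  \EndFor
  \State $(B,A)\gets(\mathcal P,\mathcal Q)$ as in Eq.~\eqref{eq:tilt}
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Analysis}\label{sec:analysis}
\subsection{Assumption}
\begin{assumption}\label{as:1}
Each $\ell(\cdot\,;\xi)$ is convex and has an $L$-Lipschitz gradient.
\end{assumption}
\begin{assumption}\label{as:2}
Each $\ell(\cdot\,;\xi)$ is nonnegative, and $\ell(0;\xi)\le D$.
\end{assumption}
Examples are the squared and cross-entropy losses of a linear or linearized model with bounded data. The distributions $\mathcal D_i$ may be unrelated. We say that gradients are \emph{exact} if each $\mathcal D_i$ is a point mass, which describes full-batch training. Several adapted layers are covered by stacking their factors, so that the loss reads the diagonal blocks of $BA$ \cite{mu}.

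From now on $L=D=1$. This amounts to measuring the loss in units of $D$, the update in units of $(D/L)^{1/2}$, the factors in units of $(D/L)^{1/4}$, and $\eta$ in units of $(LD)^{-1/2}$.

\subsection{Convergence Results}
Fix positive integers $T$, $q$ and $E$, and set
\begin{equation}\label{eq:params}
\gamma=T^{-2},\qquad h=T^{-5},\qquad \eta=\frac{h}{qE},\qquad N=T^6,\qquad 0<\alpha\le\frac1{nT^3}.
\end{equation}
A \emph{block} consists of $q$ consecutive rounds, and training lasts $N$ blocks. The step sizes of a client thus sum to $h$ over a block and to $T$ over the run. In particular, both rates in Eq.~\eqref{eq:schedule} stay within a factor $e^{2/T}$ of $\eta$.

Let $U_t$, with factors $B_t,A_t$ and product $W_t$, be the global adapter after $t$ blocks. Let $f_t$ be the average of the $mqE$ minibatch losses used in the block that starts at $U_t$, and write $H_t=H_{f_t}$.

\subsubsection{Global Convergence Condition}
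The following condition asks that a block act on all $r$ columns of $U$ by one common matrix, and that this matrix resemble a tilted gradient step.

\begin{definition}[\textbf{Global Convergence Condition}]\label{def:gcc}
An ABO satisfies the Global Convergence Condition with constant $C_1$ if the following holds for every realization of the minibatches and every $t<N$. On the ball $\|U\|\le3\sqrt T$, block $t$ maps a starting point $U$ to $\Psi_t(U)=S_t(U)U$, where $S_t(U\Theta)=S_t(U)$ for all orthogonal $\Theta\in\R^{r\times r}$. Moreover, for $U,U'$ in this ball and $\delta=U-U'$,
\begin{align}
\|S_t(U)-I-h(\gamma J-H_t(U))\|_2&\le C_1h^2T^2,\label{eq:g1}\\
\|S_t(U)-S_t(U')\|_2&\le C_1h\sqrt T\,\|\delta\|,\label{eq:g2}\\
\|\Psi_t(U)-\Psi_t(U')\|^2&\le(1+C_1h\gamma)\|\delta\|^2-h\ip{(H_t(U)+H_t(U'))\delta}{\delta}.\label{eq:g3}
\end{align}
\end{definition}

\begin{theorem}[\textbf{Global Convergence Theorem}]\label{thm:main}
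For every $C_1$ there are $C_0,C,c>0$ with the following property. Under Assumptions~\ref{as:1} and~\ref{as:2}, run Algorithm~\ref{alg} with the parameters \eqref{eq:params} and with any ABO that satisfies Definition~\ref{def:gcc}. Suppose that
\[
T\ge C_0,\qquad C_0T^4\log T\le r\le n,
\]
and that either gradients are exact or $mqE\ge T^7$. Then, with probability at least $1-e^{-cT}$,
\begin{equation}\label{eq:gradbound}
\frac1N\sum_{t<N}\|\nabla f(W_t)\|_2\le\frac{C\log(1/\alpha)}{T^{1/4}},
\end{equation}
and, simultaneously for all $W^\star\in\R^{d\times n}$,
\begin{equation}\label{eq:lossbound}
f(W_N)\le f(W^\star)+\frac{C\log(1/\alpha)}{T^{1/4}}\,\|W^\star\|_*+\frac CT .
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:main}, and its idea is as follows. Since every block multiplies $U$ from the left, $A_t=A_0M_t^\top$ for an $n\times n$ matrix $M_t$. A large gradient that persists makes $M_t$ grow exponentially. The adapter stays bounded, so this can happen only if the growing direction of $M_t$ lies almost in the kernel of $A_0$. That kernel has dimension $n-r$, and $M_t$ depends on $A_0$ through the whole nonlinear trajectory, so we must show that training cannot find it.

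Two facts give this. First, convexity implies that, up to rotations of the columns and errors of the size of $A_0$, there are only $\exp(O(T^4\log T))$ possible trajectories, however large $d$, $n$ and $r$ are. Second, the tilt makes $M_t^{-1}$ a Lipschitz function of the trajectory with a constant polynomial in $T$, although $M_t$ itself is exponentially sensitive. The growing direction therefore lies near one of a short list of low-dimensional subspaces that is fixed before $A_0$ is drawn. A Gaussian $A_0$ is well conditioned on all of them.

\subsubsection{Global Convergence of PS}
\begin{theorem}\label{thm:ps}
Under Assumptions~\ref{as:1} and~\ref{as:2}, with the parameters \eqref{eq:params} and $T$ larger than an absolute constant, tilted PS satisfies the Global Convergence Condition with an absolute constant $C_1$.
\end{theorem}

\begin{corollary}[\textbf{PS matches full fine-tuning}]\label{cor:main}
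Under Assumptions~\ref{as:1} and~\ref{as:2}, let $R\ge1$ and $0<\varepsilon\le\frac12$, and let $\tilde O$ hide powers of $\log(nR/\varepsilon)$. There is $r_0=\tilde O((R/\varepsilon)^{16})$ such that for all $m$, $E$ and $r_0\le r\le n$, Algorithm~\ref{alg} with suitable parameters \eqref{eq:params} satisfies
\[
f(W_N)\le\min_{\|W\|_*\le R}f(W)+\varepsilon
\]
with probability at least $1-1/n$. It uses $\tilde O((R/\varepsilon)^{24})$ rounds with exact gradients, and $\tilde O\big((R/\varepsilon)^{24}+(R/\varepsilon)^{52}/(mE)\big)$ rounds in general.
\end{corollary}

We have not optimized the exponents, but a rank polynomial in the accuracy is unavoidable. Let $f(W)=\frac12\|W-W^\star\|^2$, where $W^\star$ has $2r$ singular values equal to $r^{-1/2}$ and no other nonzero ones. Then $\|W^\star\|_*=2\sqrt r$, while every $W$ of rank at most $r$ has $f(W)\ge\frac12$ and $\|\nabla f(W)\|_2\ge r^{-1/2}$. When the minimizer has low rank, the rank need not grow with the accuracy.

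\begin{corollary}[\textbf{Exact convergence at a fixed rank}]\label{cor:exact}
In Theorem~\ref{thm:main}, use tilted PS with exact gradients and $E=1$. Suppose that $f$ is $\kappa^{-1}$-strongly convex, and that its minimizer $W^\star$ has rank $s\ge1$ and smallest nonzero singular value $\sigma$. Let
\[
T^{1/4}\ge C_2\,\kappa^{7/2}\sqrt s\,\sigma^{-2}\log(1/\alpha)
\]
for a large absolute constant $C_2$. After the $N$ blocks, continue with untilted PS and the same $\eta$. With probability at least $1-e^{-cT}$, for every $k\ge1$ the product $W$ after $k$ further rounds satisfies
\[
f(W)-f(W^\star)\le\frac{80\sqrt r\,T}{\eta k}.
\]
\end{corollary}

These three statements are proved in Appendices~\ref{app:ps} and~\ref{app:cor}.

\subsubsection{Failure of SP}
PS retains the rows of $A$ that do not yet contribute to the product, and these are the rows that pick up new directions later. SP sees only the product and can lose them.

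\begin{theorem}\label{thm:sp}
Let $2\le r\le\min(d,n-2)$. There is a loss satisfying Assumptions~\ref{as:1} and~\ref{as:2}, with minimum $0$ attained at a matrix of rank $2$ and nuclear norm $\frac32$, for which the following holds. Give this loss to every client, use the parameters \eqref{eq:params} with $T$ large, and start from $B=0$ and any $A_0$ with $\|A_0\|\le\frac12$. Then SP has no truncation error in any round, yet $f>\frac1{150}$ after every round. This holds for the balanced variant with every choice of SVD, and for the broadcast $(\tilde U\Sigma,\tilde V^\top)$ with a suitable choice of the singular vectors that belong to zero singular values.
\end{theorem}

On this instance SP meets both the weak convergence condition of \cite{chen} and the accompanying optimality condition. The proof is in Appendix~\ref{app:sp}.

\section{Conclusion}
On smooth convex losses, federated LoRA with factor averaging reaches the loss of full fine-tuning in polynomial time and at a rank polylogarithmic in the dimension. The randomness of the initialization suffices to pass the saddle points along the way. The guarantee is theoretical: its exponents are far from practical, and it needs a smaller initialization than the usual scale $n^{-1/2}$. The proof also uses convexity and a nonzero tilt. Whether the result holds with exactly equal learning rates, and what the smallest sufficient rank is, remain open.

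\begin{thebibliography}{99}\small
\bibitem{bai} J. Bai, D. Chen, B. Qian, L. Yao, Y. Li. Federated fine-tuning of large language models under heterogeneous tasks and client resources. NeurIPS, 2024.
\bibitem{chen} X. Chen, S. Chen, O. Tavallaie, N. Tran, S. Xiang, A. Zomaya. Convergence analysis of aggregation-broadcast in LoRA-enabled distributed fine-tuning. arXiv:2508.01348.
\bibitem{chizat} L. Chizat, F. Bach. On the global convergence of gradient descent for over-parameterized models using optimal transport. NeurIPS, 2018.
\bibitem{ds} K. Davidson, S. Szarek. Local operator theory, random matrices and Banach spaces. Handbook of the Geometry of Banach Spaces I, 2001.
\bibitem{duhulee} S. Du, W. Hu, J. Lee. Algorithmic regularization in learning deep homogeneous models: layers are automatically balanced. NeurIPS, 2018.
\bibitem{du17} S. Du, C. Jin, J. Lee, M. Jordan, B. P\'oczos, A. Singh. Gradient descent can take exponential time to escape saddle points. NeurIPS, 2017.
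\bibitem{dwork} C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, A. Roth. Generalization in adaptive data analysis and holdout reuse. NeurIPS, 2015.
\bibitem{guo} P. Guo et al. Selective aggregation for low-rank adaptation in federated learning. ICLR, 2025.
\bibitem{hayou} S. Hayou, N. Ghosh, B. Yu. LoRA+: efficient low rank adaptation of large models. ICML, 2024.
\bibitem{hu} E. Hu et al. LoRA: low-rank adaptation of large language models. ICLR, 2022.
\bibitem{jang} U. Jang, J. Lee, E. Ryu. LoRA training in the NTK regime has no spurious local minima. ICML, 2024.
\bibitem{fedpa} J. Jeon et al. FedPA-LoRA: product-aligned framework for mitigating aggregation and initialization errors in heterogeneous federated LoRA. arXiv:2608.15381.
\bibitem{jin} C. Jin, R. Ge, P. Netrapalli, S. Kakade, M. Jordan. How to escape saddle points efficiently. ICML, 2017.
\bibitem{kim} J. Kim, J. Kim, E. Ryu. LoRA training provably converges to a low-rank global minimum or it fails loudly (but it probably won't fail). ICML, 2025.
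\bibitem{lee} J. Lee, M. Simchowitz, M. Jordan, B. Recht. Gradient descent only converges to minimizers. COLT, 2016.
\bibitem{li} Z. Li, Y. Luo, K. Lyu. Towards resolving the implicit bias of gradient descent for matrix factorization: greedy low-rank learning. ICLR, 2021.
\bibitem{spra} S. Malekmohammadi, K. Kuo, V. Smith, G. Farnadi. Stochastic projections and rank-aware learning rates for federated LoRA. arXiv:2611.13331.
\bibitem{rac} G. Malinovsky et al. Randomized asymmetric chain of LoRA. arXiv:2410.08305.
\bibitem{mcmahan} B. McMahan et al. Communication-efficient learning of deep networks from decentralized data. AISTATS, 2017.
\bibitem{min} H. Min, S. Tarmoun, R. Vidal, E. Mallada. On the explicit role of initialization on the convergence and implicit bias of overparametrized linear networks. ICML, 2021.
\bibitem{mu} S. Mu, D. Klabjan. On the convergence rate of LoRA gradient descent. arXiv:2512.18248.
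\bibitem{pinelis} I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. Ann. Probab. 22, 1994.
\bibitem{ssx} M. Soltanolkotabi, D. St\"oger, C. Xie. Implicit balancing and regularization: generalization and convergence guarantees for overparameterized asymmetric matrix sensing. COLT, 2023.
\bibitem{stoger} D. St\"oger, M. Soltanolkotabi. Small random initialization is akin to spectral learning. NeurIPS, 2021.
\bibitem{sun} Y. Sun, Z. Li, Y. Li, B. Ding. Improving LoRA in privacy-preserving federated learning. ICLR, 2024.
\bibitem{temam} R. Temam. Infinite-Dimensional Dynamical Systems in Mechanics and Physics. Springer, 1997.
\bibitem{wang} R. Wang, C. Liu, J. Lui. On the convergence of stochastic low-rank adaptation. arXiv:2607.21975.
\bibitem{wojt} M. Wojtkowski. Monotonicity, $J$-algebra of Potapov and Lyapunov exponents. Proc. Sympos. Pure Math. 69, 2001.
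\bibitem{xu} Z. Xu et al. Understanding the learning dynamics of LoRA: a gradient flow perspective on low-rank adaptation in matrix factorization. AISTATS, 2025.
\bibitem{ye} T. Ye, S. Du. Global convergence of gradient descent for asymmetric low-rank matrix factorization. NeurIPS, 2021.
\bibitem{bzhang} B. Zhang, C. Fang, X. Ma, J. Teng, Z. Ma. A fine-grained analysis of the LoRA fine-tuning landscape with implications for data selection. arXiv:2610.06542.
\bibitem{fedrot} H. Zhang, D. Kim, S. Cha, H. Vikalo. FedRot-LoRA: mitigating rotational misalignment in federated LoRA. arXiv:2602.23638.
\bibitem{fedit} J. Zhang et al. Towards building the FederatedGPT: federated instruction tuning. ICASSP, 2024.
\bibitem{zhang22} R. Y. Zhang. Improved global guarantees for the nonconvex Burer--Monteiro factorization via rank overparameterization. arXiv:2207.01789.
\end{thebibliography}

\appendix
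\section{Appendix}
\subsection{Additional Notation}
The letters $C$ and $c$ denote positive constants that depend only on $C_1$ and may change between lines. The constant $C_0$ is chosen last, so $T$ is large compared with all of them. Put
\[
G_t=\nabla f(W_t),\qquad g_t=H_f(U_t)U_t,\qquad \Lambda=\log(1/\alpha),\qquad \rho=3\alpha\sqrt{rn}\le3T^{-3}.
\]

Let $\varphi$ be a minibatch loss, an $f_t$, or $f$. It is convex, nonnegative and $1$-smooth, with $\varphi(0)\le1$. Hence $\|\nabla\varphi\|^2\le2\varphi$ and $\|\nabla\varphi(W)\|\le\sqrt2+\|W\|$. For $\|U\|,\|U'\|\le6\sqrt T$ it follows that
\begin{equation}\label{eq:H}
\|H_\varphi(U)\|\le CT,\qquad \|H_\varphi(U)-H_\varphi(U')\|\le C\sqrt T\,\|U-U'\|,
\end{equation}
so $U\mapsto H_\varphi(U)U$ is $CT$-Lipschitz on this ball.

Next let $U,U'$ be arbitrary, with products $W,W'$, and write $H=H_\varphi(U)$, $H'=H_\varphi(U')$ and $\delta=U-U'$. We have $HU-H'U'=\frac12(H-H')(U+U')+\frac12(H+H')\delta$. The inner product of the first term with $\delta$ is
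$\frac12\ip{H-H'}{UU^\top-U'U'^\top}=\ip{\nabla\varphi(W)-\nabla\varphi(W')}{W-W'}$.
Co-coercivity of the gradient of a smooth convex function therefore gives
\begin{equation}\label{eq:two}
\ip{HU-H'U'}{\delta}\ \ge\ \|\nabla\varphi(W)-\nabla\varphi(W')\|^2+\tfrac12\ip{(H+H')\delta}{\delta}.
\end{equation}

Call a matrix $S$ \emph{admissible} if $\|S-I-h(\gamma J-H)\|_2\le h\gamma/10$ for some symmetric $H$ with $HJ=-JH$ and $\|H\|\le4$. Since $h^2T^2=h\gamma/T$, Eq.~\eqref{eq:g1} shows that $S_t(U)$ is admissible whenever $\|U\|\le3\sqrt T$ and $\|H_t(U)\|\le4$. Let $\Pi=\binom{0}{I_n}$. For a sequence $S_0,S_1,\dots$ define
\[
Y_t=S_{t-1}\cdots S_0\Pi,\qquad M_t=\Pi^\top Y_t\in\R^{n\times n}.
\]
We call $M_t$ the \emph{transfer matrix}. For the sequence $S_t=S_t(U_t)$ of the actual run, $U_t=Y_tA_0^\top$ and $A_t=A_0M_t^\top$.

Given the minibatches, call $A_0$ \emph{regular} if $\|A_0\|\le\rho$, $\|U_t\|^2\le6T$ for $t\le N$, and $\|H_t(U_t)\|\le3$ for $t<N$.

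We use two standard tail bounds.
\begin{enumerate}[label=(T\arabic*)]
\item If $X_1,\dots,X_k$ are independent centered vectors in a Hilbert space with $\|X_i\|\le b$, then $\Pr[\|\frac1k\sum_iX_i\|>u]\le2e^{-ku^2/(2b^2)}$ \cite{pinelis}.
\item For an $a\times b$ standard Gaussian matrix with $a\ge b$, each of the inequalities $\sigma_{\min}\ge\sqrt a-\sqrt b-u$ and $\sigma_{\max}\le\sqrt a+\sqrt b+u$ fails with probability at most $e^{-u^2/2}$ \cite{ds}.
\end{enumerate}

\subsection{Key lemmas}
The hypotheses of Theorem~\ref{thm:main} are in force in all five lemmas. Their proofs follow the proof of the theorem.

\begin{lemma}[Energy estimates]\label{lem:energy}
Fix $A_0$ with $\|A_0\|\le\rho$. With probability at least $1-2Ne^{-cT}$ over the minibatches, $A_0$ is regular, $f(W_t)\le2$ and $\|G_t\|\le2$ for $t\le N$, and
\begin{gather}
\|S_t(U_t)-I+hH_f(U_t)\|_2\le3h\gamma\qquad(t<N),\label{eq:e1}\\
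f(W_N)\le\min_{t\le N}f(W_t)+CT^{-2},\qquad h\sum_{t<N}\ip{G_t}{W_t}\le C,\label{eq:e2}\\
\sum_{t<N}\|G_{t+1}-G_t\|^2\le Ch.\label{eq:e3}
\end{gather}
\end{lemma}

\begin{lemma}[There are few trajectories]\label{lem:code}
Fix the minibatches. There is a family $\mathcal C$ of at most $\exp(CT^4\log T)$ sequences $(\hat U_t)_{t<N}$, each satisfying $\|\hat U_t\|\le3\sqrt T$ and $\|H_t(\hat U_t)\|\le4$, with the following property. For every regular $A_0$ there are a member of $\mathcal C$ and orthogonal matrices $\Theta_t$ such that $\|U_t\Theta_t-\hat U_t\|\le26\rho$ for all $t<N$.
\end{lemma}

\begin{lemma}[Transfer matrices]\label{lem:cone}
Let $(S_t)$ and $(\hat S_t)$ be admissible sequences, with transfer matrices $M_b$ and $\hat M_b$ at a time $b\le N$. Then:
\begin{enumerate}[label=(\alph*)]
\item $\|x\|\le\|M_bx\|$ and $\|Y_bx\|\le\sqrt2\,\|M_bx\|$ for all $x\in\R^n$;
\item at most $64T^2$ singular values of $M_b$ exceed $2$;
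\item $\|M_b^{-1}-\hat M_b^{-1}\|_2\le(h\gamma)^{-1}\max_t\|S_t-\hat S_t\|_2$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Growth cannot hide in the kernel]\label{lem:hide}
Fix the minibatches. With probability at least $1-2e^{-r/64}$ over $A_0$, we have $\|A_0\|\le\rho$ and, if $A_0$ is regular, the transfer matrices of the run satisfy $\|M_b\|_2\le\alpha^{-2}$ for all $b\le N$.
\end{lemma}

\begin{lemma}[A persistent gradient forces growth]\label{lem:grow}
Suppose that the conclusions of Lemma~\ref{lem:energy} hold. Let $1\le k\le t\le N-k$ and $\tau=kh$. If $\|G_j-G_t\|\le1/(20\tau)$ whenever $|j-t|\le k$, then
\[
\|M_{t+k}\|_2+\|M_{t-k}\|_2\ge\tfrac12\exp(\tau\|G_t\|_2).
\]
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
\begin{proof}
The minibatches are independent of $A_0$. By Fubini's theorem, the conclusions of Lemmas~\ref{lem:energy} and~\ref{lem:hide} hold together outside an event of probability at most $2Ne^{-cT}+2e^{-r/64}$. This is at most $e^{-cT}$ after decreasing $c$. Assume that they hold.

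Let $\tau$ be a positive integer and $k=\tau/h$. If $t$ satisfies the hypotheses of Lemma~\ref{lem:grow}, then $\exp(\tau\|G_t\|_2)\le4\alpha^{-2}\le\alpha^{-3}$, that is, $\|G_t\|_2\le3\Lambda/\tau$. We count the other indices $t<N$. At most $2k$ of them lie outside $[k,N-k]$. By Cauchy--Schwarz, each of the rest satisfies
\[
\frac1{400\tau^2}<k\sum_{j=t-k}^{t+k-1}\|G_{j+1}-G_j\|^2 .
\]
Every $j$ occurs in at most $2k$ of these sums. By Eq.~\eqref{eq:e3}, the number of such $t$ is at most $C\tau^2k^2h=C\tau^4/h$. Since $N=T/h$,
\begin{equation}\label{eq:tail}
\frac1N\,\#\Big\{t<N:\ \|G_t\|_2>\frac{3\Lambda}{\tau}\Big\}\le\frac{C\tau^4}{T}.
\end{equation}
Apply this with $\tau=2^j$ for $1\le j\le j_0=\lfloor\log_2T^{1/4}\rfloor$. As $\|G_t\|_2\le2\le3\Lambda$ for all $t$,
\[
\frac1N\sum_{t<N}\|G_t\|_2\le3\Lambda2^{-j_0}+\sum_{j=1}^{j_0}3\Lambda2^{1-j}\,\frac{C2^{4j}}T\le C\Lambda T^{-1/4}.
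\]
This is Eq.~\eqref{eq:gradbound}. For any $W^\star$, convexity gives
$f(W_t)-f(W^\star)\le\ip{G_t}{W_t}+\|G_t\|_2\|W^\star\|_*$.
Averaging over $t<N$ and using Eq.~\eqref{eq:e2} proves Eq.~\eqref{eq:lossbound}.
\end{proof}

\subsection{Proof of lemmas}
\subsubsection{Proof of Lemma~\ref{lem:energy}}
\begin{proof}
Given the past, $\nabla f_t(W_t)-G_t$ is an average of $mqE$ independent centered matrices. If $\|U_t\|^2\le6T$, each has norm at most $CT$. By (T1), the norm of the average then exceeds $\gamma$ with probability at most $2\exp(-c\,mqE/T^6)\le2e^{-cT}$. With exact gradients the average is zero. We work on the event that $\|\nabla f_t(W_t)-G_t\|\le\gamma$ for every $t<N$ with $\|U_t\|^2\le6T$.

We show by induction that $\|U_t\|^2\le6T$ and $f(W_t)\le2$. Both hold at $t=0$. Assume them up to some $t<N$. Then $\|G_t\|\le2$ and $\|H_t(U_t)\|\le\sqrt2(2+\gamma)\le3$, and Eq.~\eqref{eq:g1} gives Eq.~\eqref{eq:e1}. Thus
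\[
V_t\coloneqq U_{t+1}-U_t=-h(g_t-e_t),\qquad \|e_t\|\le3\gamma\|U_t\|\le CT^{-3/2},\qquad \|g_t\|\le2\|U_t\|.
\]
Since $\ip{g_t}{U_t}=2\ip{G_t}{W_t}$, expanding the square gives
\begin{equation}\label{eq:norm}
\|U_{t+1}\|^2\le\|U_t\|^2-4h\ip{G_t}{W_t}+Ch/T .
\end{equation}
By convexity, $\ip{G_t}{W_t}\ge f(W_t)-f(0)\ge-1$. Hence $\|U_{t+1}\|^2\le1+5(t+1)h\le6T$. The map $U\mapsto f(BA)$ is $CT$-smooth on the ball in Eq.~\eqref{eq:H}, so
\begin{equation}\label{eq:descent}
f(W_{t+1})\le f(W_t)+\ip{g_t}{V_t}+CT\|V_t\|^2\le f(W_t)-\tfrac h4\|g_t\|^2+h\|e_t\|^2 .
\end{equation}
The terms $h\|e_t\|^2$ sum to at most $CT^{-2}$, so $f(W_{t+1})\le2$. The induction is complete, and $A_0$ is regular. Summing Eqs.~\eqref{eq:norm} and~\eqref{eq:descent} gives Eq.~\eqref{eq:e2}. It also gives $h\sum_t\|g_t\|^2\le8$, and therefore $\sum_t\|V_t\|^2\le Ch$.

Write $a_t=\|G_{t+1}-G_t\|$ and $b_t=\|g_{t+1}-g_t\|$. By Eq.~\eqref{eq:two} with $\varphi=f$,
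\[
a_t^2\le\ip{g_{t+1}-g_t}{V_t}+2\|V_t\|^2
\le\tfrac h2\big(\|g_t\|^2-\|g_{t+1}\|^2\big)+\tfrac h2b_t^2+hb_t\|e_t\|+2\|V_t\|^2 .
\]
From $g_{t+1}-g_t=(H_f(U_{t+1})-H_f(U_t))U_{t+1}+H_f(U_t)V_t$ we get $b_t\le C(\sqrt T\,a_t+\|V_t\|)$. Young's inequality then yields
\[
\tfrac h2b_t^2+hb_t\|e_t\|\le\tfrac12a_t^2+C\|V_t\|^2+Ch^2T^{-2}.
\]
Substitute this, sum over $t<N$, and use $\|g_0\|\le2$ to obtain Eq.~\eqref{eq:e3}.
\end{proof}

\subsubsection{Proof of Lemma~\ref{lem:code}}
\begin{proof}
We describe an encoder that follows a regular trajectory and writes a short record. It maintains an integer $k$, a matrix $\hat U$ whose columns after the $k$-th are zero, and an orthogonal $\Theta$. Initially $k=0$, $\hat U=0$ and $\Theta=I$. At time $t$ its error is $\delta=U_t\Theta-\hat U$, so initially $\|\delta\|\le\rho$. We verify inductively that $\|\delta\|\le26\rho$ throughout.

\emph{Corrections.} At the start of block $t$, set $\hat H=H_t(\hat U)$, and keep this matrix fixed during the block. By Eq.~\eqref{eq:H} and $H_t(U_t\Theta)=H_t(U_t)$, we have $\|\hat H\|\le4$. Choose an ordered orthonormal eigenbasis of $\hat H$ by a rule that depends only on $\hat H$. Let $x_1,\dots,x_p$ be its members whose eigenvalues satisfy $|\lambda_j|\ge1/T$. Then
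\[
p\le16T^2,\qquad \sum_{j\le p}|\lambda_j|\le T\|\hat H\|^2\le16T .
\]
While some $j\le p$ has $\|\delta^\top x_j\|>\rho/T$, the encoder makes the following \emph{correction}.
\begin{enumerate}
\item Multiply $\Theta$ on the right by an orthogonal matrix that acts only on coordinates $k+1,\dots,r$, chosen so that $\delta^\top x_j$ becomes supported on the first $k+1$ coordinates. This matrix fixes $\hat U$, so $\|\delta\|$ does not change.
\item From a fixed $\frac{\rho}{2T}$-net of the ball of radius $26\rho$ in $\R^{k+1}$, of size at most $(105T)^{k+1}$, choose a point $a$ with $\|\delta^\top x_j-a\|\le\frac\rho{2T}$. Here $a$ is padded with zeros.
\item Record $(t,j,a)$, replace $\hat U$ by $\hat U+x_ja^\top$, and increase $k$ by one.
\end{enumerate}
By Pythagoras, a correction lowers $\|\delta\|^2$ by at least $\frac34\rho^2/T^2$. When none is possible, call the current matrices $\hat U_t$ and $\Theta_t$. At that point
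\[
|\ip{\hat H\delta}{\delta}|\le\frac{\|\delta\|^2}T+\frac{\rho^2}{T^2}\sum_{j\le p}|\lambda_j|\le\frac{\|\delta\|^2+16\rho^2}T .
\]
Also $\|\hat U_t\|\le3\sqrt T$ and $\|H_t(\hat U_t)\|\le4$, because $\|\delta\|\le26\rho$.

\emph{Advancing.} The encoder now replaces $\hat U$ by $\Psi_t(\hat U_t)=S_t(\hat U_t)\hat U_t$, which keeps the zero columns zero. We have $\Psi_t(U_t\Theta)=U_{t+1}\Theta$. Both $H_t(U_t)$ and $H_t(\hat U_t)$ are within $C\sqrt T\rho\le CT^{-5/2}$ of $\hat H$. By Eq.~\eqref{eq:g3}, the new error $\delta^+$ therefore satisfies
\begin{equation}\label{eq:advance}
\|\delta^+\|^2\le\Big(1+\frac{3h}T\Big)\|\delta\|^2+\frac{32h}T\rho^2 .
\end{equation}
There are $N=T/h$ blocks, so $\|\delta\|^2$ never exceeds $33e^3\rho^2<(26\rho)^2$. This closes the induction.

\emph{Counting.} By Eq.~\eqref{eq:advance}, all advances together increase $\|\delta\|^2$ by at most $(3\cdot26^2+32)\rho^2$. Hence there are at most $3000T^2$ corrections. In particular $k<r$ throughout, as Step 1 requires. Each recorded triple has at most $N\cdot16T^2\cdot(105T)^{3000T^2}$ possible values, so there are at most $\exp(CT^4\log T)$ records. Given the minibatches, the record determines $(\hat U_t)$, since the updates of $\hat U$ use neither $\Theta$ nor $U_t$. Let $\mathcal C$ be the set of sequences produced from regular inputs.
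\end{proof}

\subsubsection{Proof of Lemma~\ref{lem:cone}}
\begin{proof}
Write an admissible matrix as $S=I+X$. Since $HJ+JH=0$, we have $X^\top J+JX\succeq1.8\,h\gamma I$. Also $\|X\|_2^2\le25h^2\le0.8\,h\gamma$. Therefore
\[
S^\top JS\succeq J+h\gamma I .
\]
Iterating this inequality gives, for all $x\in\R^n$,
\begin{equation}\label{eq:cone}
\|M_bx\|^2\ \ge\ (Y_bx)^\top J(Y_bx)\ \ge\ \|x\|^2+h\gamma\sum_{t<b}\|Y_tx\|^2 .
\end{equation}
The middle term equals $2\|M_bx\|^2-\|Y_bx\|^2$. This proves (a), and it shows that $M_b$ is invertible.

For (b), Weyl's inequality gives $\sigma_j(S)\le1+2h\gamma+h\sigma_j(H)$. So the product of the $p$ largest singular values of an admissible $S$ is at most $\exp(2h\gamma p+4h\sqrt p)$. This product is submultiplicative and does not increase on passing to a submatrix. If $p$ singular values of $M_b$ exceed $2$, then $p\log2\le2p/T+4T\sqrt p$, which gives $p\le64T^2$.

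For (c), fix $v,x\in\R^n$ and put $z_t=S_{t+1}^\top\cdots S_{b-1}^\top\Pi v$ for $t<b$. Transposes of admissible matrices are admissible, and the sequence $S_{b-1}^\top,\dots,S_0^\top$ has transfer matrix $M_b^\top$. So Eq.~\eqref{eq:cone} gives $h\gamma\sum_{t<b}\|z_t\|^2\le\|M_b^\top v\|^2$. By telescoping, Cauchy--Schwarz and Eq.~\eqref{eq:cone} for $(\hat S_t)$,
\[
|v^\top(M_b-\hat M_b)x|=\Big|\sum_{t<b}z_t^\top(S_t-\hat S_t)\hat Y_tx\Big|
\le\frac{\max_t\|S_t-\hat S_t\|_2}{h\gamma}\,\|M_b^\top v\|\,\|\hat M_bx\| .
\]
Substituting $v=M_b^{-\top}v'$ and $x=\hat M_b^{-1}x'$ for unit vectors $v',x'$ proves (c).
\end{proof}

\subsubsection{Proof of Lemma~\ref{lem:hide}}
\begin{proof}
For each member of $\mathcal C$, the matrices $\hat S_t=S_t(\hat U_t)$ are admissible. For each $b\le N$, let $\mathcal V$ be the span of the right singular vectors of $\hat M_b$ with singular value above $2$. By Lemmas~\ref{lem:code} and~\ref{lem:cone}(b), this defines at most $\exp(CT^4\log T)$ subspaces, each of dimension at most $64T^2\le r/16$. None of them depends on $A_0$.

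Apply (T2) with $u=\sqrt r/4$ to each subspace, and with $u=\sqrt n$ to $A_0^\top$. Because $r\ge C_0T^4\log T$, a union bound shows that with probability at least $1-2e^{-r/64}$,
\begin{equation}\label{eq:jl}
\|A_0\|_2\le3\alpha\sqrt n,\qquad
\|A_0x\|\ge\tfrac12\alpha\sqrt r\,\|x\|\quad\text{for every such $\mathcal V$ and every $x\in\mathcal V$.}
\end{equation}
The first bound implies $\|A_0\|\le\rho$.

Suppose that Eq.~\eqref{eq:jl} holds, that $A_0$ is regular, and that $\|M_b\|_2>\alpha^{-2}$ for some $b$. Choose unit vectors $v,w$ with $M_b^\top v=\|M_b\|_2\,w$. Since $A_b=A_0M_b^\top$,
\begin{equation}\label{eq:kernel}
\|A_0w\|=\frac{\|A_bv\|}{\|M_b\|_2}\le\sqrt{6T}\,\alpha^2<\frac\alpha4,\qquad \|M_b^{-\top}w\|\le\alpha^2 .
\end{equation}
Take the member of $\mathcal C$ that Lemma~\ref{lem:code} assigns to $A_0$. By rotation invariance of $S_t$ and Eq.~\eqref{eq:g2}, $\|S_t(U_t)-\hat S_t\|_2\le Ch\sqrt T\rho$. Lemma~\ref{lem:cone}(c) and $\alpha\le1/(nT^3)$ now give
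\[
\|\hat M_b^{-\top}w\|\le\alpha^2+CT^{5/2}\rho\le CT^{-1/2}\sqrt{r/n}\le\tfrac1{40}\sqrt{r/n}.
\]
Write $w=w_1+w_2$ with $w_1\in\mathcal V$ and $w_2\perp\mathcal V$, where $\mathcal V$ belongs to this member and this $b$. The SVD of $\hat M_b$ shows that $\|w_2\|\le2\|\hat M_b^{-\top}w\|\le\frac1{20}\sqrt{r/n}$. By Eq.~\eqref{eq:jl},
\[
\|A_0w\|\ge\tfrac12\alpha\sqrt r\cdot\tfrac{19}{20}-3\alpha\sqrt n\cdot\tfrac1{20}\sqrt{r/n}>\tfrac14\alpha\sqrt r .
\]
This contradicts Eq.~\eqref{eq:kernel}.
\end{proof}

\subsubsection{Proof of Lemma~\ref{lem:grow}}
\begin{proof}
Write $S_j=S_j(U_j)$, $\lambda=\|G_t\|_2$, $H=H_f(U_t)$ and $P=e^{-hH}$. The spectrum of $H$ is symmetric, so $\|P\|_2=\|P^{-1}\|_2=e^{h\lambda}$. For $t-k\le j<t+k$, Eq.~\eqref{eq:e1} and $\tau\le T$ give
\[
\|S_j-P\|_2\le\frac h{20\tau}+4h\gamma\le\frac1{15k},\qquad\text{and hence}\qquad \|S_j^{-1}-P^{-1}\|_2\le\frac1{10k}.
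\]
Expanding the products, both $\|S_{t+k-1}\cdots S_t-P^k\|_2$ and $\|S_{t-k}^{-1}\cdots S_{t-1}^{-1}-P^{-k}\|_2$ are at most
\[
\big(e^{h\lambda}+\tfrac1{10k}\big)^k-e^{\tau\lambda}\le(e^{1/10}-1)e^{\tau\lambda}\le\tfrac19e^{\tau\lambda}.
\]
Let $v$ be a top unit right singular vector of $G_t$, and put $x=M_t^{-1}v$ and $y=Y_tx$. By Lemma~\ref{lem:cone}(a), $\|x\|\le1$ and $\|y\|\le\sqrt2$, and by construction $\Pi^\top y=v$. The matrix $P^k+P^{-k}=2\cosh(\tau H)$ is block diagonal, with lower block $2\cosh\big(\tau(G_t^\top G_t)^{1/2}\big)$. Hence $\Pi^\top(P^k+P^{-k})y=2\cosh(\tau\lambda)\,v$, and
\[
\|M_{t+k}x+M_{t-k}x\|\ge2\cosh(\tau\lambda)-\tfrac{2\sqrt2}9e^{\tau\lambda}\ge\tfrac12e^{\tau\lambda}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:ps}}\label{app:ps}
\begin{proof}
In this proof all constants are absolute. Fix a block and a starting point with $\|U\|\le3\sqrt T$. For $0\le j<qE$, let $U_{ij}$ be the iterate of client $i$ before step $j$, and let $H_{ij}$ be the map $H_\varphi$ of the minibatch loss used in that step. Then $U_{ij}=S_{ij}U$, where $S_{i0}=I$. A local step multiplies $S_{ij}$ on the left by $I-\eta H_{ij}(U_{ij})$. A communication averages these matrices over $i$ and multiplies the result on the left by $e^{\gamma\eta EJ}$. Let $S_t(U)$ be the common matrix at the end of the block. Replacing $U$ by $U\Theta$ changes none of the products $BA$, so $S_t(U\Theta)=S_t(U)$.

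By Eq.~\eqref{eq:H} and induction, $\|S_{ij}\|_2\le e^{ChT}\le2$, and all iterates remain in the ball of radius $6\sqrt T$. Adding up the increments gives
\begin{equation}\label{eq:drift}
\|S_{ij}-I\|_2\le ChT,\qquad\text{and so}\qquad \|H_{ij}(U_{ij})-H_{ij}(U)\|\le ChT^2 .
\end{equation}
Step $j$ therefore changes the client average of the $S_{ij}$ by $-\frac\eta m\sum_iH_{ij}(U)$, up to an error $C\eta hT^2$ in spectral norm. A communication changes it by $\gamma\eta EJ$, up to an error $C\gamma\eta E\,hT$. Summing over $qE$ steps and $q$ communications proves Eq.~\eqref{eq:g1}.

Use primes for the run from $U'$, and let $\beta_j=\max_i\|S_{ij}-S'_{ij}\|_2$. Then $\|U_{ij}-U'_{ij}\|\le2\|\delta\|+3\sqrt T\beta_j$. By Eq.~\eqref{eq:H}, a local step increases $\beta_j$ by at most $C\eta T\beta_j+C\eta\sqrt T\|\delta\|$. A communication multiplies it by at most $e^{\gamma\eta E}$. Since $\beta_0=0$, it stays below $Ch\sqrt T\|\delta\|$, which proves Eq.~\eqref{eq:g2}.

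Finally, $\delta_{ij}=U_{ij}-U'_{ij}$ equals $S_{ij}\delta+(S_{ij}-S'_{ij})U'$, so $\|\delta_{ij}-\delta\|\le ChT\|\delta\|$. By Eq.~\eqref{eq:two}, a local step changes $\|\delta_{ij}\|^2$ by at most
\begin{multline*}
-\eta\ip{(H_{ij}(U_{ij})+H_{ij}(U'_{ij}))\delta_{ij}}{\delta_{ij}}+C\eta^2T^2\|\delta_{ij}\|^2\\
\le-\eta\ip{(H_{ij}(U)+H_{ij}(U'))\delta}{\delta}+C\eta hT^2\|\delta\|^2,
\end{multline*}
where we used Eqs.~\eqref{eq:H} and~\eqref{eq:drift}. Averaging the iterates does not increase $\frac1m\sum_i\|\delta_{ij}\|^2$, and the tilt increases it by at most $C\gamma\eta E\|\delta\|^2$. Summing over the block and using $hT^2\le\gamma$ proves Eq.~\eqref{eq:g3}.
\end{proof}

\subsection{Proof of Corollaries~\ref{cor:main} and~\ref{cor:exact}}\label{app:cor}
\begin{proof}[Proof of Corollary~\ref{cor:main}]
Take $T=\lceil C_3(R/\varepsilon)^4\log^4(nR/\varepsilon)\rceil$ for a large absolute constant $C_3$, together with $\alpha=1/(nT^3)$ and $r_0=\lceil C_0T^4\log T\rceil$. Take $q=1$ for exact gradients and $q=\lceil T^7/(mE)\rceil$ otherwise. Theorems~\ref{thm:main} and~\ref{thm:ps} apply. For $\|W^\star\|_*\le R$ the error terms in Eq.~\eqref{eq:lossbound} sum to at most $\varepsilon$. Also $e^{-cT}\le1/n$, and the number of rounds is $qT^6$.
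\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:exact}]
Strong convexity gives $\sigma^2\le\|W^\star\|^2\le2\kappa$. Hence $\|W^\star\|_*\le\sqrt{2\kappa s}$ and $T\ge\kappa$. Write $\phi=f(W)-f(W^\star)$ and $\Delta=W-W^\star$. On the event used in the proof of Theorem~\ref{thm:main}, we have $\|U_N\|^2\le6T$, and at $W=W_N$ we have $\phi\le\sigma^2/(128\kappa^3)$. Everywhere on this sublevel set, $\|\Delta\|\le\sigma/(8\kappa)$, $\|W\|\le2\sqrt T$, and $G=\nabla f(W)$ satisfies $\|G\|\le\|\Delta\|\le1$.

\emph{The iterates stay bounded.} Each further round is a gradient step $U\gets U-\eta g$ with $g=H_f(U)U$. Let $Z=AA^\top-B^\top B$, so that initially $\|Z\|\le6T$. Suppose that $W$ is in the sublevel set and $\|Z\|\le6T+1$. Then
\[
\|AA^\top\|^2+\|B^\top B\|^2=\|Z\|^2+2\|W\|^2\le49T^2 .
\]
Thus $\|A\|_2^2,\|B\|_2^2\le7T$ and $\|U\|^2\le10\sqrt r\,T$. The step changes $W$ by a matrix of norm at most $C\eta\sqrt T\|g\|$, whose inner product with $G$ is at most $-(\eta-\eta^2)\|g\|^2$. It therefore lowers $f$ by at least $\frac\eta2\|g\|^2$. In the change of $Z$ the terms linear in $\eta$ cancel, so $Z$ moves by at most $\eta^2\|g\|^2$, which is at most $2\eta$ times the decrease of $f$. The total movement of $Z$ is thus below $1$, and both suppositions persist by induction.

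\emph{A gradient inequality.} Let $P$ and $Q$ project onto the top $s$ left and right singular vectors of $W$, let $P^\perp,Q^\perp$ be the complementary projections, and let $\tilde W=PW=WQ$. Then
\[
\Delta=P\Delta+P^\perp\Delta Q+P^\perp W-P^\perp W^\star Q^\perp .
\]
Since $\sigma_s(W)\ge\sigma/2$, we have $\|PG\|\le2\|W^\top G\|/\sigma\le2\|U\|\|g\|/\sigma$, and $\|GQ\|$ obeys the same bound. Next, $\ip{G}{P^\perp W}=\ip{GA^\top}{P^\perp B}\le\|U\|\|g\|$. By the Eckart--Young theorem, $\|W^\star-\tilde W\|\le2\|\Delta\|$, so
\[
\|P^\perp W^\star Q^\perp\|=\|P^\perp(W^\star-\tilde W)(W^\star)^{+}(W^\star-\tilde W)Q^\perp\|\le\frac{4\|\Delta\|^2}\sigma\le\frac{\|\Delta\|}{2\kappa}.
\]
Combining these bounds with strong convexity,
\[
\phi+\frac{\|\Delta\|^2}{2\kappa}\le\ip G\Delta\le2\|U\|\|g\|+\frac{\|\Delta\|^2}{2\kappa}.
\]
Hence $\phi\le2\|U\|\|g\|$, and each round lowers $\phi$ by at least $\eta\phi^2/(80\sqrt r\,T)$. Unless $\phi$ reaches zero, $1/\phi$ therefore grows by at least $\eta/(80\sqrt r\,T)$ per round, which proves the claim.
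\end{proof}

\subsection{Proof of Theorem~\ref{thm:sp}}\label{app:sp}
\begin{proof}
Write $w_{jk}$ for the entries of $W$, and let
\[
\ell(W)=\tfrac16\Big[(w_{11}-1)^2+w_{12}^2+w_{21}^2+\big(w_{11}-w_{22}-\tfrac12\big)_+^2\Big].
\]
This loss is convex, nonnegative and $1$-smooth, with $\ell(0)=\frac16$. It vanishes at the matrix whose only nonzero entries are $w_{11}=1$ and $w_{22}=\frac12$. If $\ell(W)\le\frac1{150}$, then $w_{11}\ge0.8$, $w_{22}\ge0.1$ and $|w_{12}w_{21}|\le0.04$. The leading $2\times2$ minor is then positive, so $W$ has rank at least two. It therefore suffices to show that every product has rank at most one, which also rules out truncation error. All clients hold the same iterates.

During the first round $\|U\|\le2\|U_0\|\le1$, as in Appendix~\ref{app:ps}, so $w_{11}\le\frac12$. By induction only the first row of $B$ is nonzero: in that case $w_{21}=w_{22}=0$, and only the first row of the gradient is nonzero. So the first product has rank at most one.

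Whenever a product of rank at most one is refactored, columns $2,\dots,r$ of the broadcast $B$ are zero. In the balanced variant, rows $2,\dots,r$ of $A$ are zero as well. In the other variant, choose the right singular vectors $2,\dots,r$ orthogonal to the first two coordinate vectors, which is possible because $r-1\le n-3$. Every gradient $G$ is supported on the first two columns. In both cases, therefore, columns $2,\dots,r$ of $GA^\top$ and rows $2,\dots,r$ of $B^\top G$ vanish at every step of the next round. Thus $B$ keeps at most one nonzero column, and the next product again has rank at most one.
\end{proof}

\end{document}
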